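# DILUTEFL: THE EXACT PROTECTION–CONVERGENCE FRONTIER OF GRADIENT-BASED PROXY MODEL DISTRIBUTION ON GAUSSIAN SINGLE-INDEX DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Proxy Model Distribution (PMD) tries to keep a federated model secret by letting clients train only on degraded copies of it. We determine the best possible trade-off between the quality of the server's model and the quality that colluding clients can recover. The setting is IID Gaussian single-index data in the high-dimensional proportional limit, under conditions satisfied by noisy linear regression, probit classification and two-class Gaussian mixtures. We allow every protocol in which a client with $n$ samples performs $o(n)$ matrix–vector products with its data. A coalition may contain any fixed fraction $\beta<1$ of the clients. It may pool all its proxies, use a small validation set, and keep training with $o(d)$ further products, where $d$ is the dimension. The optimal trade-off is given by two scalar equations. One recovery attack enforces it against every such protocol. One protocol, DiluteFL, attains it against every such attack, for all $\beta$ at once.

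## 1 INTRODUCTION

In Federated Learning (FL) (McMahan et al., 2017), clients receive the model that they help to train, so any of them can keep it. PMD responds by sending degraded proxies. Existing methods use quantization and masking (Zhu et al., 2024; Xu et al., 2025) or Gaussian noise (Kwon & Choi, 2026). CloakFL (Anonymous, 2027) uses rescaled client drift. It also tests whether the degradation survives fine-tuning and collusion by 30% of the participating clients.

These works identify a trade-off between protection and convergence, but they do not locate it. An experiment shows only that one attack failed against one method. The convergence theorem for CloakFL assumes perturbations that shrink with the step size, so its proxies converge to the optimum too. The basic question is therefore open: *over all ways of building proxies, how good can the server's model be if no attack may recover a good one?* Appendix B discusses related work.

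We answer this question in a standard high-dimensional model. Quality is measured by a signal-to-noise ratio (SNR). Let $\alpha$ be the total number of samples per dimension. Let $F(g)$ be the Fisher information that a sample yields when it is processed with a model of SNR $g$. Against a fraction $\beta$ of colluding clients, the optimal pairs of server SNR $S$ and recovered SNR $A$ are the solutions of

$$S=\alpha F(\rho S),\qquad A=\beta\alpha F(A)+\frac{(1-\beta)^2\rho S}{1-\beta\rho},\qquad 0\le\rho<1. \tag{1}$$

The first term of $A$ is what the coalition extracts from its own data. The second is what must leak from the other clients' data. Our contributions hold for the data, query and threat models of Section 2, under Assumptions 3.1–3.3:

- **A recovery attack that works against every protocol.** No choice of client-specific, adaptive or randomized proxies beats (1), even with unlimited server computation.
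- **An optimal protocol.** DiluteFL attains (1). Its perturbation is shared by all clients and accumulates over rounds. It does not need to know $\beta$.
- **A precise role for perturbation.** Against a vanishing fraction of clients, unperturbed training stopped early already lies on the frontier. Against a constant fraction, it is strictly worse than DiluteFL.

## 2 PRELIMINARIES

### 2.1 Federated Learning and Model Quality

The unknown direction $\theta$ is uniform on the unit sphere of $\mathbb R^d$. Write $\Pi=I-\theta\theta^\top$. A sample $(x,y)$ is generated by

$$(z,y)\sim\nu,\qquad x=z\theta+\Pi x',\qquad x'\sim N(0,I_d),$$

with independent draws. Here $\nu$ is a fixed, publicly known law of a scalar index $z$ and a label $y$. Each of $N$ clients has $n$ training samples $(X_i,y_i)$, with $X_i\in\mathbb R^{n\times d}$. It also has $h$ validation samples that the protocol never uses. All samples are independent given $\theta$.

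For a subspace $L$ with orthogonal projection $P_L$, define

$$\operatorname{snr}(L)=\frac{\|P_L\theta\|^2}{1-\|P_L\theta\|^2}=\max_{w\in L\setminus\{0\}}\frac{\langle w,\theta\rangle^2}{\|\Pi w\|^2}.$$

A vector is identified with its span. For a fresh sample, observing $P_Lx$ is equivalent to observing $\sqrt{\operatorname{snr}(L)}\,z+\xi$ with $\xi\sim N(0,1)$. Thus $\operatorname{snr}(L)$ determines the best accuracy of any network whose first-layer weights span $L$. In linear regression, the best excess risk is $1/(1+\operatorname{snr}(L))$.

### 2.2 Proxy Model Distribution

In a *protocol*, the server is given all training labels. It then adaptively makes at most $m$ queries to each client. A *forward query* $v$ to client $i$ returns $X_iv$, and a *backward query* $u$ returns $X_i^\top u$. The server may use private randomness and unlimited computation. It outputs a subspace $W$ of dimension $o(d)$. We write $V_i$ and $U_i$ for the spans of the forward and backward queries to client $i$.

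Consider a network whose first layer is dense and has width $k$. One gradient evaluation takes $k$ forward and $k$ backward queries, whatever the later layers and the loss are. Hence $T$ rounds of $E$ local steps form a protocol with $m=2kET$, for any first-order optimizer and any proxy construction. The space $V_i$ is spanned by all first-layer weights that client $i$ ever evaluated.

### 2.3 Threat Model

A coalition $C$ is chosen independently of the data and the server's randomness, and it follows the protocol. It knows its members' labels and validation samples. It also knows the queries addressed to them, with their order and answers.

An *attack* may then make $o(d)$ further forward and backward queries to the pooled matrix $X_C$, with unlimited other computation. It outputs a subspace $\widehat W$ of dimension $o(d)$. This covers fine-tuning within that budget, averaging across clients or rounds, and ensembling. A coalition with $o(d)$ samples can read all its data within the budget, so it is unrestricted.

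## 3 THEORETICAL ANALYSIS

### 3.1 Problem Formulation

**Assumption 3.1** (Noisy index). *Under $\nu$, $z=\zeta+s\xi_0$, where $s>0$, $\xi_0\sim N(0,1)$ is independent of $(\zeta,y)$, and $\zeta$ has finite moments of all orders.*

Let $\Lambda(z,y)$ be the density of $z$ given $y$, relative to $N(0,1)$. Define

$$\psi=\partial_z\log\Lambda(z,y),\qquad F(g)=\mathbb E\Big[\big(\mathbb E[\psi\mid y,\sqrt g\,z+\xi]\big)^2\Big].$$

The function $F$ is bounded, continuous and non-decreasing (Appendix C.1).

**Assumption 3.2** (Diminishing returns). *$F(0)>0$, and $F(g)/g$ is strictly decreasing on $(0,\infty)$.*

**Assumption 3.3** (Scaling). *$d,N\to\infty$ with $Nn/d\to\alpha\in(0,\infty)$, $1\le m=o(h)$ and $h=o(n)$.*

Every $m=o(n)$ admits such an $h$. Section 5 verifies the first two assumptions for three tasks.

By Assumption 3.2, the equations $S=\alpha F(\rho S)$ and $A=\lambda+\beta\alpha F(A)$ have unique solutions $S_\rho$ and $A_\beta(\lambda)$. These are continuous and non-decreasing in their parameters. Set

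$$\lambda_{\beta,\rho}=\frac{(1-\beta)^2\rho S_\rho}{1-\beta\rho},\qquad A_{\beta,\rho}=A_\beta(\lambda_{\beta,\rho}).$$

For $\beta<1$, the quantity $\lambda_{\beta,\rho}$ is strictly increasing in $\rho$.

### 3.2 Frontier Result

We first relate the server's model to what single clients can recover.

**Proposition 3.1.** *Under Assumptions 3.1–3.3, every protocol satisfies*

$$\operatorname{snr}(W)\le\frac{\alpha}{N}\sum_{i=1}^N F(\operatorname{snr}(V_i))+o_P(1).$$

*Any given client $i$ can use its validation samples to compute a vector with SNR $\operatorname{snr}(V_i)-o_P(1)$.*

A large coalition can do more. It can remove its own contribution from the proxies, improve the result on its own data, and repeat. Our main theorem accounts for this exactly.

**Theorem 3.1** (Exact frontier). *Suppose that Assumptions 3.1–3.3 hold, with protocols and attacks as in Section 2. Fix $\rho\in[0,1)$ and $\eta>0$.*

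*(a) For each $\beta\in[0,1)$ there is an attack with the following property. For every protocol, a uniformly random coalition with $|C|\to\infty$ and $|C|/N\to\beta$ satisfies*

$$\Pr\big(\operatorname{snr}(W)>S_\rho+\eta\ \text{ and }\ \operatorname{snr}(\widehat W)\le A_{\beta,\rho}\big)\to0.$$

*(b) DiluteFL with parameter $\rho$, a suitable tolerance, and a number of rounds independent of $d$ achieves $\operatorname{snr}(W)\ge S_\rho-\eta$ with probability tending to one. For every $\beta\in[0,1)$, every coalition with $|C|\le(\beta+o(1))N$, and every attack,*

$$\operatorname{snr}(\widehat W)\le A_{\beta,\rho}+o_P(1).$$

Appendix C contains the proofs. The key step splits the coalition's SNR into two terms: the information in its own gradients, and a *leak* from the other clients. The server cannot avoid the leak, because a random coalition accounts for only a fraction $\beta$ of the signal in any proxy.

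The theorem implies that a coalition always retains at least a fraction $\beta$ of the server's SNR along the frontier. Indeed,

$$\lambda_{\beta,\rho}+\beta S_\rho-\rho S_\rho=\frac{\beta(1-\rho)^2S_\rho}{1-\beta\rho}\ge0.$$

Hence $A_{\beta,\rho}\ge\rho S_\rho$, and substituting this into (1) gives $A_{\beta,\rho}\ge\beta S_\rho+\lambda_{\beta,\rho}$.

### 3.3 Comparison with Early Stopping

The simplest defense is to send unperturbed models and withhold the last one. This is Algorithm 1 below with parameter $1$. Suppose that it stops when the distributed models have SNR $\gamma=\rho S_\rho$, for some $0<\rho<1$. The server then has SNR $S_\rho$, up to the algorithm's tolerance. By Lemma C.9, the two leaks are

$$\lambda_{\rm stop}=(1-\beta)\gamma,\qquad \lambda_{\rm DiluteFL}=\frac{1-\beta}{1-\beta\rho}\,(1-\beta)\gamma.$$

In both cases the best attack achieves $A_\beta(\lambda)$, by Lemmas C.8 and C.10. The leaks agree as $\beta\to0$. For every $\beta\in(0,1)$, early stopping gives away strictly more.

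## 4 DILUTEFL

DiluteFL is an orthogonalized message-passing method in the style of Montanari & Wu (2022). The added step mixes every update with a fixed proportion of noise before it is broadcast.

### 4.1 Local Training

Fix a tolerance $\varepsilon>0$. The following objects depend only on $(\nu,\alpha,\rho,\varepsilon)$. Let $\omega_k=a_kz+\xi_k$, with independent standard Gaussians $\xi_k$.

For $t=0,1,\dots$, choose a bounded function $f_t(y,\omega_1,\dots,\omega_t)$ that is Lipschitz in $\omega$, uniformly in $y$. We require that $f_0,\dots,f_t$ be orthonormal in $L^2$, and that their span come within $\varepsilon$ of $\mathbb E[\psi\mid y,\omega_1,\dots,\omega_t]$. Such functions exist by density and Gram–Schmidt. Then set

$$b_t=\sqrt\alpha\,\mathbb E[\psi f_t],\qquad a_{t+1}=\sqrt\rho\,b_t.$$

**Algorithm 1** DiluteFL Training Procedure

For $t=0,\dots,T$:

1. If $t\ge1$, the server draws $\delta_t\sim N(0,I_d/d)$ and broadcasts $v_t=\sqrt\rho\,\Delta_{t-1}+\sqrt{1-\rho}\,\delta_t$.
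2. If $t\ge1$, each client computes $\omega_{j,t}=\langle x_j,v_t\rangle-\sqrt{\rho/\alpha}\,u_{j,t-1}$ for each of its samples $j$.
3. Each client sets $u_{j,t}=f_t(y_j,\omega_{j,1},\dots,\omega_{j,t})$ and returns $\sum_j u_{j,t}x_j$.
4. The server sums over all clients and forms
$$\Delta_t=\sqrt\alpha\Big(\frac1{Nn}\sum_j u_{j,t}x_j-\sum_{k=1}^t\mathbb E[\xi_kf_t]\,v_k\Big).$$

Return $W=\operatorname{span}\big(\sum_{t\le T}b_t\Delta_t\big)$.

### 4.2 Perturbation Calibration

For $\rho>0$, the broadcasts are scaled increments of a proxy for the global model $w_t=\sum_{k<t}b_k\Delta_k$. The proxy is

$$\tilde w_t=w_t+\sqrt{\tfrac{1-\rho}{\rho}}\sum_{k<t}b_k\delta_{k+1}.$$

As in CloakFL, the perturbation scale follows the update scale. Here, however, all clients receive the same perturbation, and old noise is never redrawn. At convergence, $\rho$ is the ratio of proxy SNR to server SNR.

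## 5 EVALUATION ON STANDARD TASKS

Suppose that $z\sim N(0,1)$ and that $y$ is a function of $z+\sigma\xi$, with $\sigma>0$. Then Assumption 3.1 holds with $\zeta=(z+\sigma\xi)/(1+\sigma^2)$. Put $q=g/(1+g)$ and $v=\sigma^2+1-q$.

**Linear regression.** For $y=z+\sigma\xi$ we have $F(g)=1/v$. Assumption 3.2 holds because $gv$ is strictly increasing.

**Probit classification.** For $y=\operatorname{sign}(z+\sigma\xi)$ we have $F(g)=v^{-1}\mathbb E\,\kappa(\xi\sqrt{q/v})$, where $\kappa(t)=\varphi(t)^2/(\Phi(t)\Phi(-t))$. The function $\kappa$ is even. It is log-concave because the Gaussian hazard rate has derivative below one. So $\kappa$ decreases in $|t|$. Since $q/v$ and $gv$ both increase, Assumption 3.2 holds.

**Gaussian mixtures.** For $z=\mu y+s\xi_0$, with $y=\pm1$ and $\mu\ne0$, we have $F(g)=\mu^2+(1-s^2)^2g/(1+s^2g)$. Both assumptions hold. If $s=1$, then $S_\rho$ is constant, and maximal protection costs the server nothing.

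**Table 1:** Excess risk on the frontier for linear regression with $\alpha=10$ and $\sigma=1$, computed from (1).

| $\rho$ | Server | Coalition, $\beta=0$ | Coalition, $\beta=0.1$ | Coalition, $\beta=0.3$ |
|---|---|---|---|---|
| 0 | 0.167 | 1.00 | 0.62 | 0.30 |
| 0.1 | 0.139 | 0.62 | 0.46 | 0.27 |
| 0.3 | 0.115 | 0.30 | 0.27 | 0.21 |
| $\to1$ | 0.099 | 0.10 | 0.10 | 0.10 |

## 6 CONCLUSION

In the model studied here, the protection–convergence trade-off is the curve (1). No gradient-based proxy construction within the query budget improves on it, and shared, accumulated noise attains it. Perturbation improves on early stopping once the colluders own a constant share of the data.

## A DISCUSSIONS & LIMITATIONS

**Query budget.** The condition $m=o(n)$ cannot be dropped. With $n$ backward queries the server reads a client's entire dataset without sending any model. The trade-off then disappears, together with data privacy.

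**Large coalitions.** For $\beta>0$, protection is proved against attacks that use $o(d)$ products with the coalition's training data. We do not prove it against arbitrary processing of those data.

**Theory–practice gap.** The results are asymptotic and assume IID clients, one relevant direction and Gaussian nuisance features. Protocols that use encryption or trusted hardware lie outside the model. So do the CNN and Transformer benchmarks of CloakFL.

## B RELATED WORK

**Hiding the learned model.** Private sequential learning (Tsitsiklis et al., 2018) and learner-private optimization (Xu et al., 2021) hide a minimizer from an observer who sees the queries but not the answers. Kherani & Mitra (2026) protect a federated model from an eavesdropper on the uplink. Our adversary answers the queries itself and owns part of the training data.

**Optimal first-order methods.** The map $g\mapsto\alpha F(g)$ is the state evolution of Bayes-optimal approximate message passing (Bayati & Montanari, 2011; Rangan, 2011). Celentano et al. (2020) and Montanari & Wu (2022) prove its optimality for a fixed number of Lipschitz iterations, with no secrecy constraint. Proposition 3.1 is a client-by-client form of their one-step bound and serves here as a tool. The main new steps are the leak decomposition, the lower bound on the leak, and the matching attack and protocol.

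**Techniques.** We use Gaussian conditioning (Bolthausen, 2014; Bayati & Montanari, 2011). Braverman et al. (2020) use similar conditioning for adaptive queries. Lemma C.1 is the integration by parts behind the van Trees inequality (Gill & Levit, 1995). Lemma C.5 controls adaptivity through mutual information, following Russo & Zou (2016).

## C PROOFS OF PROPOSITION 3.1 AND THEOREM 3.1

### C.1 Additional Notation

**The score.** Put $\tilde\psi=z-(z-\zeta)/s^2$. Differentiating the Gaussian convolution gives $\psi=\mathbb E[\tilde\psi\mid z,y]$ and $\partial_z\psi\ge-s^{-2}$. For bounded Lipschitz $f$, integration by parts gives

$$\mathbb E[zf-\partial_zf]=\mathbb E[\psi f]. \tag{2}$$

In particular, $F(0)=\mathbb E[(\mathbb E[z\mid y])^2]$. By Jensen's inequality, $F$ is non-decreasing and at most $\mathbb E\psi^2$. It is continuous because the law of $(z,y,\sqrt g z+\xi)$ is continuous in total variation and $\psi$ is an $L^2$ limit of bounded functions. Set $g_{\max}=\alpha\mathbb E\psi^2+1$.

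**Blocks.** Let $M=Nn$, and stack the training data as $X=z\theta^\top+G$. From now on $z,\zeta,y,\psi$ also denote the vectors of per-sample values. We have $\mathbb E\|X\|_{\rm op}^4+\mathbb E\|\psi\|^4=O(d^2)$, also when validation samples are included. We write $\approx$ when a difference tends to zero in probability, in norm for vectors.

Split the clients into the block $C$, possibly empty, and the remaining block $R$. Regard a query to a client as a query to its block $Q$. That is, a forward query reveals $X_Qv$, and a backward vector is padded with zeros. The protocol and the attack together make $k=o(d)$ queries.

Let $V_Q$ and $U_Q$ be the current query spans. We discard queries that lie in these spans, and we orthonormalize the backward queries. Let $\mathcal H_t$ be generated by $\theta,z,\zeta,y$, the validation samples, all random seeds, the choice of $C$, and the first $t$ answers.

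**Gaussian conditioning.** We use the following standard fact, which follows by induction on the queries. Given $\mathcal H_t$, the matrices $P_{U_Q}^\perp G_QP_{V_Q+\theta}^\perp$ are independent across blocks. Each has the law obtained by replacing $G_Q$ with a fresh standard Gaussian matrix. The rest of $G_Q$ is $\mathcal H_t$-measurable.

Consequently, a backward query $u_t$ to $Q$ has an innovation

$$e_t=d^{-1/2}P_{V_Q+\theta}^\perp X_Q^\top u_t,$$

whose conditional law is $N(0,P_{V_Q+\theta}^\perp/d)$. Summing over the backward queries to $Q$ made so far, define

$$B_Q=d^{-1/2}\sum_t\langle u_t,\psi_Q\rangle e_t,\qquad J_Q=\frac{\|P_{U_Q}\psi_Q\|^2}{d}.$$

Let $L_C=V_C+X_C^\top U_C$, and note that $B_C\in\Pi L_C$. Finally, define

$$\operatorname{leak}(L)=\|P_{\Pi L}B_R\|^2.$$

A subspace is *observable* if it is determined by the samples, the seeds and $C$, and its dimension is at most a deterministic $o(d)$. Almost surely it does not contain $\theta$, because the posterior of $\theta$ has a density.

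### C.2 Key Lemmas

**Lemma C.1** (Score identity). *For every observable $L$, $\mathbb E\|P_L(\theta-G^\top\psi/d)\|^2\to0$.*

*Proof.* Condition on all samples and seeds. The posterior density of $\theta$ on the sphere is proportional to $e^{\ell}$, where $\ell(\theta)=\sum_j\log\Lambda(\langle x_j,\theta\rangle,y_j)$.

Fix a unit vector $w$. The tangent field $v=\Pi w$ has divergence $-(d-1)\langle w,\theta\rangle$. Put $D=\langle v,\nabla\ell\rangle-(d-1)\langle w,\theta\rangle$. Integration by parts under the posterior gives $\mathbb ED^2=-\mathbb E\,\partial_vD$. Also,

$$\partial_vD=v^\top\nabla^2\ell\,v-\|v\|^2\langle\theta,\nabla\ell\rangle-\langle w,\theta\rangle\langle v,\nabla\ell\rangle-(d-1)\|v\|^2.$$

With validation rows included, $\nabla^2\ell\succeq-s^{-2}X^\top X$ and $\|\nabla\ell\|\le\|X\|_{\rm op}\|\psi\|$. Sum over an orthonormal basis of $L$ and remove the conditioning. This gives

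$$\mathbb E\|P_L(\Pi\nabla\ell-(d-1)\theta)\|^2=o(d)\cdot O(d).$$

The training samples contribute $G^\top\psi$ to $\Pi\nabla\ell$. The validation samples contribute a vector with second moment $O(dNh)=o(d^2)$. □

**Lemma C.2.** *At any stopping time $\tau$, $\mathbb E[G_Q^\top\psi_Q/d\mid\mathcal H_\tau]-B_Q\to0$ in $L^2$. Moreover, $\|B_Q\|^2\approx J_Q$ and $\langle B_C,B_R\rangle\approx0$.*

*Proof.* Consider the martingale $\mathbb E[G_Q^\top\psi_Q/d\mid\mathcal H_t]$, which starts at zero. By Gaussian conditioning, its increments at backward queries are the terms of $B_Q$. An increment at a forward query is a unit vector times $\langle P_{U_Q}^\perp\xi,\psi_Q\rangle/d$, with $\xi$ a fresh standard Gaussian vector. These increments have total second moment $O(k/d)\to0$.

Next let $B=\sum c_te_t$ and $B'=\sum c_t'e_t$, with predictable coefficients satisfying $\sum c_t^2,\sum c_t'^2\le K:=\|\psi\|^2/d$. Then

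$$\langle B,B'\rangle=\sum_t c_tc_t'\|e_t\|^2+\sum_t\langle c_t'B_{t-1}+c_tB'_{t-1},e_t\rangle.$$

Given $\mathcal H_0$, the second sum is a martingale with variance $O(K^2/d)$, by Doob's inequality. Each $\|e_t\|^2$ has conditional mean $1-o(1)$ and variance at most $2/d$. Hence $\langle B,B'\rangle\approx\sum c_tc_t'$, which gives both claims. □

**Lemma C.3** (Leak decomposition). *Let $L$ be $\mathcal H_\tau$-measurable and contained in an observable subspace. Then, at time $\tau$,*

$$\operatorname{snr}(L)\le J_C+J_R+o_P(1).$$

*In particular, $\operatorname{snr}(L)\le g_{\max}$ with probability tending to one. If $L\supseteq L_C$, then*

$$\operatorname{snr}(L)\approx J_C+\operatorname{leak}(L).$$

*Proof.* Put $B=B_C+B_R$, which is orthogonal to $\theta$. Lemmas C.1 and C.2 and Jensen's inequality give $\epsilon:=\|P_L(\theta-B)\|\approx0$.

For $w\in L$ we have $|\langle w,\theta\rangle-\langle\Pi w,B\rangle|\le\epsilon\|w\|$. When $\epsilon<1$, this implies $\|w\|\le(1+\|B\|)\|\Pi w\|/(1-\epsilon)$. Therefore

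$$\operatorname{snr}(L)\approx\|P_{\Pi L}B\|^2\le\|B\|^2\approx J_C+J_R.$$

If $L\supseteq L_C$, then $P_{\Pi L}B=B_C+P_{\Pi L}B_R$. The inner product of these two terms is $\langle B_C,B_R\rangle\approx0$. □

The next two lemmas concern the rows of one client or one block, and we drop the subscript. The query process may use $\theta$, $y$ and auxiliary randomness. This randomness includes all other samples, which are independent of these rows given $\theta$.

**Lemma C.4** (Embedding). *The run can be coupled with a standard vector Brownian motion $\Xi$, independent of $(\theta,z,\zeta,y)$ and the auxiliary randomness, so that $H(g)=gz+\Xi(g)$ has the following properties.*

*(i) Until $\operatorname{snr}(V)$ would exceed $g$, the run can be generated from $\theta$, $y$, $H|_{[0,g]}$, auxiliary randomness, and one number $\langle u_j,z\rangle$ for each backward query.*

*(ii) Consider a time when $X^\top U\subseteq V$ and $g=\operatorname{snr}(V)\le g_{\max}$. Let $p=P_V\theta$. Let $V^j$ be the forward span when $u_j$ was queried, and let $g_j=\operatorname{snr}(V^j)$. Then*

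$$H(g)=(1+g)Xp-\sum_j(1+g_j)\langle P_{V^j}^\perp X^\top u_j,p\rangle u_j+O_P(\sqrt k). \tag{3}$$

*Proof.* Build a basis $v_1,v_2,\dots$ of $V$, in query order, such that the vectors $\Pi v_t$ are orthonormal. Put $a_t=\langle v_t,\theta\rangle$. After $t$ forward queries the SNR is $\gamma_t=\sum_{l\le t}a_l^2$.

Let $U^t$ be the backward span when $v_t$ is queried. The part $P_{U^t}Xv_t$ of the answer is already known. By Gaussian conditioning, the rest is $P_{U^t}^\perp(a_tz+\xi_t)$, with $\xi_t$ a fresh standard Gaussian vector. The level $\gamma_t$ is determined by the past. So the strong Markov property lets us take $a_t\xi_t=\Xi(\gamma_t)-\Xi(\gamma_{t-1})$. If $a_t=0$, we take $\xi_t$ from the auxiliary randomness.

A backward answer $X^\top u$ has a component in $V+\theta$ that is determined by earlier answers and $\langle u,z\rangle$. Its remaining component is fresh noise. This proves (i).

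For (ii), let $w=\sum_ta_tv_t$, and let $w_j$ be the part of this sum that precedes $u_j$. Both $w$ and $(1+g)p$ maximize the strictly concave function $2\langle w,\theta\rangle-\|\Pi w\|^2$ on $V$, so they are equal. Likewise $w_j=(1+g_j)P_{V^j}p$. Now

$$Xw-H(g)=\sum_ta_tP_{U^t}(Gv_t-\xi_t)=\sum_j\langle u_j,G(w-w_j)\rangle u_j-\sum_ta_tP_{U^t}\xi_t.$$

The last sum, stopped before the level exceeds $g_{\max}$, is a martingale with second moment at most $kg_{\max}$. Since $X^\top u_j\in V$,

$$\langle u_j,G(w-w_j)\rangle=\langle X^\top u_j,\,w-w_j-(g-g_j)p\rangle=(1+g_j)\langle X^\top u_j,P_{V^j}^\perp p\rangle.$$

This proves (3). □

**Lemma C.5** (Information at a given exposure). *Suppose that $r\to\infty$ rows are queried at most $k=o(r)$ times. For each fixed $g$, uniformly over query processes,*

$$\mathbb E\Big[\big(\|P_U\psi\|^2/r-F(g)\big)_+\,\mathbf 1\{\operatorname{snr}(V)\le g\}\Big]\to0.$$

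*Proof.* Stop the process before $\operatorname{snr}(V)$ exceeds $g$. Let $\mathcal K$ be generated by $\theta$, $y$, $H|_{[0,g]}$ and the auxiliary randomness. Given $\mathcal K$, the pairs $(z_j,\zeta_j)$ are independent, and the law of pair $j$ depends only on $(y_j,H_j(g))$. With $c^2=1/(s^{-2}+g)$,

$$z=c^2\big(\zeta/s^2+H(g)\big)+c\,\xi',$$

where $\xi'$ is standard Gaussian and independent of $(\mathcal K,\zeta)$.

By Lemma C.4(i), the only further inputs to the run are the numbers $o_j=\langle u_j,z\rangle$. The $u_j$ are orthonormal and predictable, so the variables $\langle u_j,\xi'\rangle$ are independent standard Gaussians. Thus $\mathbb E\|P_U\xi'\|^2\le k$. Also, the $o_j$ are at most $k$ uses of a Gaussian channel for $\zeta$, with total power $O(r)$. The chain rule and the Gaussian entropy bound give

$$I(\zeta;o\mid\mathcal K)\le\tfrac k2\log\big(1+O(r/k)\big)=o(r).$$

Let $\bar\zeta$ have entries $\zeta_j\mathbf 1\{|\zeta_j|\le K\}$, centered given $\mathcal K$. For a fixed projection $P$ of rank at most $k$, Hoeffding's lemma and Gaussian linearization give

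$$\mathbb E\big[e^{\|P\bar\zeta\|^2/(4K^2)}\mid\mathcal K\big]\le2^{k/2}.$$

The Donsker–Varadhan inequality then yields $\mathbb E\|P_U\bar\zeta\|^2\le4K^2(I(\zeta;o\mid\mathcal K)+k)=o(r)$. The centered tail has second moment at most $r\,\mathbb E[\zeta^2\mathbf 1\{|\zeta|>K\}]$. Letting $K\to\infty$ shows that $\mathbb E\|P_U(\zeta-\mathbb E[\zeta\mid\mathcal K])\|^2=o(r)$.

The vector $\tilde\psi-\mathbb E[\tilde\psi\mid\mathcal K]$ is a fixed linear combination of $\zeta-\mathbb E[\zeta\mid\mathcal K]$ and $\xi'$, so it obeys the same bound. We have $\psi=\mathbb E[\tilde\psi\mid z,\mathcal K]$, and $U$ is determined by $(z,\mathcal K)$. Jensen's inequality therefore gives

$$\mathbb E\|P_U(\psi-\mathbb E[\psi\mid\mathcal K])\|^2=o(r).$$

The entries of $\mathbb E[\psi\mid\mathcal K]$ are IID with second moment $F(g)$. The law of large numbers finishes the proof. □

**Lemma C.6** (Linear probe). *Let $L$ be as in Lemma C.3, and take $r\gg\dim L$ unused validation samples. Define*

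$$\hat p=\frac1{rF(0)}\sum_j\mathbb E[z\mid y_j]\,P_Lx_j.$$

*Given $\theta$ and the run so far, $\hat p$ has mean $P_L\theta$ and covariance $\preceq O(1/r)P_L$. Hence $\hat p\approx P_L\theta$ and $\operatorname{snr}(\hat p)\approx\operatorname{snr}(L)$.*

*Proof.* The vector $\mathbb E[z\mid y]\,x$ has mean $F(0)\theta$ and bounded second moment in every direction. This gives the first two claims. For the last, use $\operatorname{snr}(L)\le g_{\max}$ and continuity. When $P_L\theta$ is near zero, use $0\le\operatorname{snr}(\hat p)\le\operatorname{snr}(L)$ instead. □

### C.3 Proof of Proposition 3.1

Put $J_i=\|P_{U_i}\psi_i\|^2/d$ and $J=\sum_iJ_i$. Lemma C.3 gives $\operatorname{snr}(W)\le J+o_P(1)$. Applied to $\sum_iV_i$, it also shows that all $\operatorname{snr}(V_i)\le g_{\max}$, with probability tending to one.

Choose a finite grid in $[0,g_{\max}]$ on which consecutive values of $F$ differ by at most $\epsilon$. Apply Lemma C.5 to each client at each grid point, and round $\operatorname{snr}(V_i)$ up to the grid. Sum over the clients, apply Markov's inequality, and let $\epsilon\to0$. This gives

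$$J\le\frac\alpha N\sum_iF(\operatorname{snr}(V_i))+o_P(1). \tag{4}$$

The recovery claim is Lemma C.6, since $\dim V_i\le m=o(h)$. □

### C.4 Proof of Theorem 3.1(a)

Let $L_0$ denote $L_C$ at the end of the protocol.

**Lemma C.7** (Every protocol leaks). *Let $C$ be as in Theorem 3.1(a), and fix $\rho\in(0,1)$ and $\eta>0$. Outside an event of vanishing probability, $\operatorname{snr}(W)>S_\rho+\eta$ implies $\operatorname{leak}(L_0)\ge\lambda_{\beta,\rho}-o(1)$.*

*Proof.* Let $C_0$ be a uniformly random subset of $C$ of size $\lceil\sqrt{|C|}\rceil$, counted among the seeds. Put $\gamma=\max_{i\in C_0}\operatorname{snr}(V_i)$. The expected fraction of clients with $\operatorname{snr}(V_i)>\gamma$ is at most $1/|C_0|$. By (4),

$$\operatorname{snr}(W)\le J+o_P(1)\le\alpha F(\gamma)+o_P(1). \tag{5}$$

On the event in question we may therefore assume $\gamma\ge\rho S_\rho$. Assumption 3.2 then gives $\gamma/(\alpha F(\gamma))\ge\rho$.

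Let $w$ be a unit vector that attains $\gamma$, with $\langle w,\theta\rangle\ge0$. (Take $w=0$ if $\gamma=0$.) Put $\chi_i=\langle G_iw,\psi_i\rangle/d$. We have

$$\sum_i\chi_i^2\le\frac{\max_i\|\psi_i\|^2\,\|G\|_{\rm op}^2}{d^2},\qquad\sum_iJ_i^2\le\frac{\max_i\|\psi_i\|^2\,\|\psi\|^2}{d^2}.$$

Both bounds tend to zero in mean, because $\mathbb E\max_i\|\psi_i\|^4=O(Nn^2)=o(d^2)$. The members of $C_0$ contribute $o(1)$ in mean to $\sum\chi_i$ and $\sum J_i$, because $\mathbb E\|\psi_{C_0}\|^2=o(d)$.

Given $\theta$, the data, the protocol's run and $C_0$, the set $C\setminus C_0$ is a uniform sample of the remaining clients. The sums of squares above bound the sampling variances. With Lemma C.1, we obtain in $L^1$

$$\sum_{i\in C}\chi_i\approx\beta\langle w,\theta\rangle,\qquad\sum_{i\in R}\chi_i\approx(1-\beta)\langle w,\theta\rangle,\qquad J_C\approx\beta J.$$

Condition on $\mathcal H_\tau$ at the end of the protocol, apply Lemma C.2, and rescale $w$ so that $\|\Pi w\|=1$. Then

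$$\langle\Pi w,B_C\rangle\approx\beta\sqrt\gamma,\qquad\langle\Pi w,B_R\rangle\approx(1-\beta)\sqrt\gamma,\qquad\|B_C\|^2\approx\beta J.$$

Now subtract the coalition's own contribution. The vector

$$x=\Pi w-\frac{\sqrt\gamma}{\alpha F(\gamma)}B_C$$

lies in $\Pi L_0$, and $\langle x,B_R\rangle\approx(1-\beta)\sqrt\gamma$. By (5),

$$\|x\|^2\le1-\frac{\beta\gamma}{\alpha F(\gamma)}+o_P(1)\le1-\beta\rho+o_P(1).$$

The claim follows from $\langle x,B_R\rangle^2\le\|x\|^2\operatorname{leak}(L_0)$. □

**Lemma C.8** (The attack). *Let $|C|/N\to\beta$ and $\lambda'>\lambda\ge0$. There are $c>0$ and an attack, both independent of the protocol, with the following property. Outside an event of vanishing probability, $\operatorname{leak}(L_0)\ge\lambda'$ implies $\operatorname{snr}(\widehat W)\ge A_\beta(\lambda)+c$.*

*Proof.* If $\beta=0$, then $A_0(\lambda)=\lambda$. Since $\dim L_0\le|C|m=o(|C|h)$, a linear probe on $L_0$ suffices, by Lemmas C.3 and C.6. So assume $\beta>0$.

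Fix a small $\epsilon>0$. By density, continuity and compactness, there is a finite family of bounded functions $f(y,H)$, uniformly Lipschitz in $H$, with this property: for each $g\in[0,g_{\max}]$, some member satisfies

$$\frac{(\mathbb E[\psi f(y,H(g))])^2}{\mathbb Ef(y,H(g))^2}\ge F(g)-\epsilon, \tag{6}$$

with the denominator bounded away from zero.

The attack runs a constant number of rounds $l=0,1,\dots$. Each round uses a fresh validation batch of size $r=\Theta(|C|h)$, and does the following.

1. Make forward queries so that $V_C=L_l$.
2. Compute the probe $\hat p$ on $L_l$.
3. Evaluate the explicit terms of (3) with $\hat p$ in place of $p$, also computing $g$ and the $g_j$ from $\hat p$. Call the result $\widehat H$.
4. Make the backward query $f(y_C,\widehat H)$ for every $f$ in the family. Add the answers to $L_l$ to obtain $L_{l+1}$.

Block $C$ receives $k=O(|C|m)$ queries in total, so $k=o(r)$. Write $g^{(l)}=\operatorname{snr}(L_l)$.

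We claim that $\|\widehat H-H(g^{(l)})\|=o_P(\sqrt d)$. Let $\Gamma$ be the matrix with rows $P_{V^j}^\perp X_C^\top u_j$. Then $\|\Gamma\|_F^2\le k\|X\|_{\rm op}^2$, so Lemma C.6 gives

$$\|\Gamma(\hat p-p)\|^2=O_P(kd/r)=o_P(d).$$

Also $\|X_C(\hat p-p)\|=o_P(\sqrt d)$, and the estimates of $g$ and of all $g_j$ have uniformly vanishing error. Finally, (3) itself shows that $\|\Gamma p\|=O_P(\sqrt d)$, since $1+g_j\ge1$. These bounds prove the claim.

The empirical averages of $\psi f(y,H(g))$ and $f(y,H(g))^2$ converge uniformly for $g\in[0,g_{\max}]$. This holds because their terms are IID, continuous in $g$, and have integrable envelopes. For each queried vector $u$ we have $\|P_{U_C}\psi_C\|^2\ge\langle u,\psi_C\rangle^2/\|u\|^2$. By (6), after round $l$,

$$J_C\ge\beta\alpha\big(F(g^{(l)})-\epsilon\big)-o_P(1).$$

The leak cannot decrease as $L$ grows. So Lemma C.3 gives

$$g^{(l+1)}\ge\lambda'+\beta\alpha\big(F(g^{(l)})-\epsilon\big)-o_P(1).$$

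By Assumption 3.2, $\lambda+\beta\alpha F(g)\ge\min\{g,A_\beta(\lambda)\}$ for all $g$. For small $\epsilon$, it follows that

$$g^{(l+1)}\ge\min\{g^{(l)},A_\beta(\lambda)\}+(\lambda'-\lambda)/2.$$

After a constant number of rounds, $g^{(l)}\ge A_\beta(\lambda)+(\lambda'-\lambda)/2$. A final probe produces the output. □

To finish, choose $\rho'\in(\rho,1)$ with $S_{\rho'}<S_\rho+\eta/2$. Apply Lemma C.7 with $\rho'$ and $\eta/2$. Then apply Lemma C.8 with $\lambda=\lambda_{\beta,\rho}$ and any $\lambda'\in(\lambda_{\beta,\rho},\lambda_{\beta,\rho'})$. □

### C.5 Proof of Theorem 3.1(b)

Enlarging a coalition only helps it, and $A_\beta(\lambda)$ is continuous. We may therefore fix $C$ with $|C|/N\to\beta\in(0,1)$. Put $\beta_C=\beta$ and $\beta_R=1-\beta$.

The server uses only sums of updates. So round $t$ is one forward query $v_t$ and one backward query $u_{t,Q}$ to each block. We count the colluders' individual updates as $o(d)$ queries of the attack. Let $e_t^Q$ be the innovation of $u_{t,Q}$. In this section $a_t$ is as in Section 4.1, and $\gamma_t=\sum_{l\le t}a_l^2$.

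**Lemma C.9.** *For Algorithm 1 with $\rho\in[0,1]$ and fixed $T$,*

$$\operatorname{snr}(W)\approx\sum_{t\le T}b_t^2,\qquad\operatorname{snr}(V_C)\approx\gamma_T,\qquad\operatorname{leak}(L_0)\approx\frac{(1-\beta)^2\gamma_T}{1-\beta\rho}.$$

*Proof.* The vectors $\theta,e_t^C,e_t^R,\delta_t$ are asymptotically orthonormal, by their conditional Gaussian laws. So are the vectors

$$\bar v_t=\sqrt{\rho\beta}\,e_{t-1}^C+\sqrt{\rho(1-\beta)}\,e_{t-1}^R+\sqrt{1-\rho}\,\delta_t.$$

We prove the following by induction on $t$, where the $\xi_t$ are independent standard Gaussian vectors, independent of $(z,y)$:

$$\omega_t=a_tz+\xi_t+o_P(\sqrt d)\quad(t\ge1), \tag{7}$$

$$G_Q^\top u_{t,Q}/M\approx\sqrt{\beta_Q/\alpha}\;e_t^Q+\beta_Q\sum_{l=1}^t\mathbb E[\xi_lf_t]\,\bar v_l, \tag{8}$$

$$\Delta_t\approx b_t\theta+\sqrt\beta\,e_t^C+\sqrt{1-\beta}\,e_t^R. \tag{9}$$

*Forward step ($t\ge1$).* By (9), $v_t\approx a_t\theta+\bar v_t$. Since $\|G\|_{\rm op}=O_P(\sqrt d)$, we may replace $\bar v_t$ by the exact new unit direction of $V_Q+\theta$, at a cost of $o_P(\sqrt d)$. The space $U_Q$ has bounded dimension, so Gaussian conditioning gives

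$$G_Q\bar v_t=P_{U_Q}G_Q\bar v_t+\xi_{t,Q}+o_P(\sqrt d).$$

By (7) and the law of large numbers, the earlier vectors $u_{l,Q}/\sqrt{\beta_QM}$ are asymptotically orthonormal. Then (8) gives $P_{U_Q}G_Q\bar v_t=\sqrt{\rho/\alpha}\,u_{t-1,Q}+o_P(\sqrt d)$. Step 2 of the algorithm removes exactly this term, which proves (7).

*Backward step.* The function $f_t$ is orthogonal to the earlier $f_l$. So $u_{t,Q}/\sqrt{\beta_QM}$ is asymptotically a unit vector orthogonal to $U_Q$, and

$$\langle G_Q\bar v_l,u_{t,Q}\rangle/M\approx\beta_Q\mathbb E[\xi_lf_t].$$

The remaining component of $G_Q^\top u_{t,Q}$ is the scaled innovation. This proves (8).

Step 4 cancels the $\bar v_l$ terms. The coefficient of $\theta$ in $\Delta_t$ tends to $\sqrt\alpha\,\mathbb E[(z-\sum_la_l\xi_l)f_t]$. Gaussian integration by parts gives $\sum_la_l\mathbb E[\xi_lf_t]=\mathbb E\,\partial_zf_t$. By (2), the coefficient is $b_t$, which proves (9).

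The two SNR claims follow from (9). For the leak, the definition of $B_R$ gives

$$B_R\approx\sqrt{1-\beta}\sum_{t\le T}b_te_t^R.$$

By (8), $\Pi L_0$ has a basis that approaches the asymptotically orthonormal vectors

$$e_t^C\ \ (0\le t\le T),\qquad\frac{\sqrt{\rho(1-\beta)}\,e_{t-1}^R+\sqrt{1-\rho}\,\delta_t}{\sqrt{1-\beta\rho}}\ \ (1\le t\le T).$$

Projecting $B_R$ onto them and using $\rho\sum_{t<T}b_t^2=\gamma_T$ gives the claim. □

**Lemma C.10** (Further training does not enlarge the leak). *Let $\lambda$ be the limiting leak in Lemma C.9. Every attack on Algorithm 1 satisfies $\operatorname{snr}(\widehat W)\le A_\beta(\lambda)+o_P(1)$.*

*Proof.* Condition on $\theta$, all samples and seeds of the coalition, and the broadcasts. We claim that the conditional law of $(X_R,\delta_1,\dots,\delta_T)$, jointly with $y_R$, is invariant under rotations of $\mathbb R^d$ that fix $L_0+\theta$ pointwise.

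This follows by induction over the messages. Initially the law is invariant under all rotations that fix $\theta$. Each broadcast is an equivariant function of these variables and the earlier messages. Conditioning on it therefore preserves invariance under the rotations that also fix it. Each message of the coalition is determined by the conditioning variables, so it adds no information.

The vector $B_R$ is equivariant, so its component outside $L_0+\theta$ is uniformly oriented. Let $L\supseteq L_0$ have dimension $o(d)$ and be determined by the conditioning variables. That component then has vanishing projection onto $\Pi L$. Hence $\operatorname{leak}(L)\approx\operatorname{leak}(L_0)\approx\lambda$.

At the end of the protocol, Lemmas C.3, C.5 and C.9 give $\gamma_T\le\lambda+\beta\alpha F(\gamma_T)$. Thus $\gamma_T\le A_\beta(\lambda)$.

Fix $g>A_\beta(\lambda)$, and append a basis of $\widehat W$ to the attack as forward queries. Stop the attack just before the first query $v$ that would make $\operatorname{snr}(V_C)>g$. If there is none, stop at the end and take $v=0$. The space $L=L_C+v$ is measurable at this stopping time. It lies in the observable span of all the coalition's forward queries and backward answers. Lemmas C.3 and C.5 give

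$$\operatorname{snr}(L)\le\beta\alpha F(g)+\lambda+o_P(1).$$

By Assumption 3.2, $\beta\alpha F(g)+\lambda<g$. So the probability that such a query exists tends to zero. □

It remains to choose $T$ and $\varepsilon$. The observations $\omega_1,\dots,\omega_t$ are equivalent to one observation at SNR $\gamma_t$. By the choice of the $f_t$,

$$\alpha F(\gamma_t)-\alpha\varepsilon^2\le\sum_{l\le t}b_l^2\le\alpha F(\gamma_t),\qquad\gamma_{t+1}=\rho\sum_{l\le t}b_l^2.$$

By induction, $\gamma_t\le\rho S_\rho$ for all $t$. So $\lambda\le\lambda_{\beta,\rho}$, and Lemma C.10 gives the protection claim.

The iterates of $\gamma\mapsto\rho\alpha F(\gamma)$ from zero converge to $\rho S_\rho$. Choose $T$ large and then $\varepsilon$ small. By continuity of $F$, we get $\sum_{t\le T}b_t^2>S_\rho-\eta$, and Lemma C.9 gives the accuracy claim. Neither choice depends on $\beta$. This completes the proof of Theorem 3.1. □
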